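\documentclass[final]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb R}
\newcommand{\U}{\mathcal U}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\co}{\operatorname{co}}
\newcommand{\mmse}{\operatorname{mmse}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\varepsilon}
\newcommand{\qed}{\hfill$\square$}
\newtheorem{Theorem}{Theorem}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Example}{Example}
\newtheorem{Remark}{Remark}
\newtheorem{Problem}{Problem}
\newtheorem{Question}{Question}

\title{\LARGE \bf Switching Between Undirected Consensus Protocols:\\ The Value of Knowing the Initial State}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
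\maketitle

\begin{abstract}
When $n$ agents can switch between $r$ linear consensus protocols, the optimal switching law depends on their initial state. We ask how much time is saved by knowing this state. We treat undirected protocols in continuous time, fix the factor by which the disagreement must be reduced, and measure time in the worst case over the initial state. The best constant mixture of the protocols is then slower than the optimal law by a factor $O(\log m/\log\log m)$, where $m=\min\{n,r\}$. On suitable networks, every law that ignores the initial state loses a factor of this order. The implied constants depend only on the required reduction. For general symmetric dissipative systems the corresponding factor can be of order $\log r$. The proof combines a speed limit for switching, whose constant is optimal, with a nonlinear rounding procedure based on estimation in Gaussian noise. The rounding also improves the dependence on $n$ in the Cheeger inequality for the fastest mixing Markov chain.
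\end{abstract}

\section{Introduction}

Consensus protocols allow a group of agents to average their values using local exchanges only~\cite{mesbahi}. If several communication patterns are available, but cannot be used at once, then the speed of averaging depends on how they are scheduled.

We study the switched system
\begin{equation}\label{eq:sw}
\dot x(t)=-L_{\sigma(t)}x(t),\quad x(0)=x_0\in\R^n,
\end{equation}
where $\sigma$ is piecewise constant and takes values in $\{1,\dots,r\}$.

\begin{Definition}
We call $L_1,\dots,L_r$ an \emph{undirected family} if $n\ge2$, the matrices are symmetric,
\[
x'L_ix=\sum_{e=\{p,q\}}w^i_e(x_p-x_q)^2,\quad w^i_e\ge0,
\]
and the links $e$ with $\sum_iw_e^i>0$ form a connected graph on the $n$ agents.
\end{Definition}

Ron, Margaliot and Branicky~\cite{rmb} posed the choice of $\sigma$, for a given $x_0$, as an optimal control problem. They pointed out that the solution usually needs a central controller, and proposed it as a benchmark for schemes that use less information. The controller in this benchmark knows all of $x_0$, which is more than the agents are trying to find out. This suggests two questions.

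\begin{Question}\label{q:speed}
How much faster than the best constant mixture of the protocols can a switching law be, if it does not depend on $x_0$?
\end{Question}
\begin{Question}\label{q:info}
How much more is gained by knowing $x_0$?
\end{Question}

Switching can certainly help. Examples appear in~\cite{rmb}, and Wang and Lu~\cite{wanglu} recently computed schedules for reversible networks that, from a given initial state, outperform the best constant choice that they found. Lower bounds on the convergence time of time-varying local dynamics are known in terms of conductance~\cite{apers}. The best constant mixture is given by a semidefinite program whose dual places the agents in a Euclidean space~\cite{sbxd}.

We will reduce Question~\ref{q:info} to the loss incurred when this placement is restricted to a line. Random linear projections bound the loss by $O(\log r)$~\cite{nrt}. In the closely related problem of the fastest mixing Markov chain they give $O(\log n)$~\cite{otz}, and also the logarithm of the maximal degree, which is sharp as a function of the degree~\cite{klt,jpv}. We show that neither $\log r$ nor $\log n$ is the correct order.

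Our contributions, all for undirected families and for the worst initial state, are as follows. Theorem~\ref{thm:speed} and Proposition~\ref{prop:sharp} answer Question~\ref{q:speed} with the best possible constant. Theorem~\ref{thm:main} answers Question~\ref{q:info}: for a fixed accuracy, the largest possible gain has order $\log m/\log\log m$, where $m=\min\{n,r\}$. One step in the proof may be of independent interest. Every probability measure on $m$ points of a Euclidean space admits a real $1$-Lipschitz function that retains a fraction of order $\log\log m/\log m$ of its variance (Proposition~\ref{prop:line}). We are not aware of an earlier proof of this fact.

The transpose of $M$ is $M'$, and $1_n$ is the vector of ones. We write $\|\cdot\|$ for the Euclidean norm and the induced operator norm, and $\lambda_2(L)$ for the second smallest eigenvalue of $L$. For a random vector, $\Var Z:=\E\|Z-\E Z\|^2$. Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change from line to line.

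\section{Optimal control formulation}

As in~\cite{rmb}, we measure disagreement by
\[
V(x):=\sum_{p=1}^n\Big(x_p-\frac1n1_n'x\Big)^2,
\]
and relax~\eqref{eq:sw} to the bilinear system
\begin{equation}\label{eq:bil}
\dot x=-L(t)x,\quad L(t):=\sum_{i=1}^ru_i(t)L_i .
\end{equation}
Here $u$ belongs to the set $\U$ of measurable controls with $u_i\ge0$ and $\sum_iu_i=1$. The average of $x$ is conserved, so we may assume that $1_n'x_0=0$. Then $V(x(t))=\|x(t)\|^2$, and this function is non-increasing.

Fix $\eps\in(0,1)$. The goal is to achieve
\begin{equation}\label{eq:goal}
V(x(T,u,x_0))\le\eps^2V(x_0).
\end{equation}

\begin{Problem}[Informed control]
Find the infimum $T_I(\eps)$ of the times $T$ such that for every $x_0$ some $u\in\U$ satisfies~\eqref{eq:goal}.
\end{Problem}
\begin{Problem}[Blind control]
Find the infimum $T_B(\eps)$ of the times $T$ such that some $u\in\U$ satisfies~\eqref{eq:goal} for every $x_0$.
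\end{Problem}

Thus $T_I$ is the horizon that the optimal control of~\cite{rmb} needs from the worst initial state. No state feedback can do better. Clearly $T_I\le T_B$, and Question~\ref{q:info} concerns the ratio $T_B/T_I$.

\begin{Remark}
The relaxation changes neither time. Running the uniform mixture for an arbitrarily short extra period gives a reduction factor strictly below $\eps$. The resulting transition matrix can then be approximated using a piecewise constant switching law~\cite{sussmann}.\qed
\end{Remark}

A \emph{single-link protocol} is one with $x'Lx=(x_p-x_q)^2$. The next example explains why the accuracy is kept fixed.

\begin{Example}\label{ex:complete}
Take all the single-link protocols on $n$ agents. Each has trace $2$, so on $1_n^\perp$ every transition matrix at time $T$ has determinant $e^{-2T}$, and hence norm at least $e^{-2T/(n-1)}$. The uniform mixture attains this value. Therefore $T_B(\eps)=\frac{n-1}2\log(1/\eps)$.

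An informed controller can bring the agents to zero one at a time. Suppose that $k\ge3$ agents remain, and scale $x$ so that an entry of largest modulus equals $1$. Isolate that agent, and mix the other remaining agents until they are close to $-1/(k-1)$. Then isolate a second agent instead, and mix the rest. They tend to a value close to $1/(k-1)^2$, so a third agent crosses zero. At that moment disconnect it permanently. After a time bounded in terms of $n$, only two agents remain, and their link contracts $x$ at the largest possible rate, namely $2$. Hence $T_B(\eps)/T_I(\eps)\to n-1$ as $\eps\to0$.\qed
\end{Example}

\section{Main results}

\subsection{A speed limit}

Define two rates by
\[
\lambda:=\max_{L\in\co\{L_1,\dots,L_r\}}\lambda_2(L),\qquad
\mu:=\min_{V(x)>0}\max_i\frac{x'L_ix}{V(x)} .
\]
Then $0<\lambda\le\mu$. The best constant control achieves~\eqref{eq:goal} for all $x_0$ at time $\log(1/\eps)/\lambda$. The rate $\mu$ is the one guaranteed by the classical feedback that selects the protocol along which $V$ decreases fastest~\cite{wicks}. For single-link protocols, $1/(n\mu)$ is the spread constant of the graph~\cite{abs}. Let
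\[
s(\eps):=\frac{2(1-\eps)}{1+\eps},\qquad \theta(\eps):=\frac{\log(1/\eps)}{s(\eps)} .
\]

\begin{Theorem}\label{thm:speed}
For every undirected family and every $\eps\in(0,1)$,
\begin{align}
s(\eps)&\le\lambda T_B(\eps)\le\log(1/\eps),\label{eq:TB}\\
s(\eps)&\le\mu T_I(\eps)\le\log(1/\eps).\label{eq:TI}
\end{align}
\end{Theorem}

The lower bounds come from tracking the distance to a fixed vector, as in the worst-case analysis of the Widrow--Hoff rule~\cite{clw}.

\begin{IEEEproof}
Let $x_0=v$ be a unit vector in $1_n^\perp$, and put $a:=1+\eps$. Along~\eqref{eq:bil},
\begin{align*}
\frac{d}{dt}\|x-av\|^2
&=-2\Big(x-\frac a2v\Big)'L\Big(x-\frac a2v\Big)+\frac{a^2}2v'Lv\\
&\le\frac{a^2}2v'Lv .
\end{align*}
Initially $\|x-av\|=\eps$. If $\|x(T)\|\le\eps$, then $\|x(T)-av\|\ge1$, and so
\begin{equation}\label{eq:cost}
\int_0^Tv'L(t)v\,dt\ge\frac{2(1-\eps^2)}{a^2}=s(\eps).
\end{equation}
Given a blind control, the time average of $L(t)$ lies in the convex hull of the protocols. Hence $v$ can be chosen so that the integral is at most $\lambda T$. If instead $v$ is a minimizer in the definition of $\mu$, then the integral is at most $\mu T$ for every control. This proves both lower bounds.

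The best constant control gives the upper bound in~\eqref{eq:TB}. For~\eqref{eq:TI}, sample the state every $\tau$ time units, and apply a protocol that maximizes $x'L_ix$. Each period multiplies $V$ by at most $1-2\tau\mu+2\tau^2\max_i\|L_i\|^2$. Letting $\tau\to0$ completes the proof.
\end{IEEEproof}

\begin{Corollary}\label{cor:two}
For an undirected family, the best constant control needs time at most $\theta(\eps)T_B(\eps)$. If $r=2$, it needs time at most $\theta(\eps)T_I(\eps)$.
\end{Corollary}
\begin{IEEEproof}
The first claim follows from~\eqref{eq:TB}. If the maximum of two quadratic forms is nonnegative everywhere, then some convex combination of them is positive semidefinite~\cite{yuan}. Applying this to $L_1-\mu I$ and $L_2-\mu I$ on $1_n^\perp$ gives $\lambda=\mu$. Now use~\eqref{eq:TI}.
\end{IEEEproof}

For instance, $\theta(1/2)<1.04$. With two undirected protocols, a constant mixture therefore guarantees a fourfold reduction of $V$ in a time within $4\%$ of the optimal guarantee, for any number of agents.

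The upper bounds in Theorem~\ref{thm:speed} are equalities when $r=1$. Since $\lambda\le\mu$ and $T_I\le T_B$, the next result shows that neither lower bound can be raised, and that $\theta(\eps)$ is optimal in the first claim of Corollary~\ref{cor:two}.

\begin{Proposition}\label{prop:sharp}
For every $\eps\in(0,1)$, the infimum of $\mu T_B(\eps)$ over all undirected families, with $n$ and $r$ unrestricted, is $s(\eps)$.
\end{Proposition}

\begin{IEEEproof}
We first construct a planar system that nearly attains~\eqref{eq:cost}. Fix $\eps_0\in(0,\eps)$, and let $a:=(1+\eps_0)/2$, $R:=(1-\eps_0)/2$ and $v:=[1\;\;0]'$. For $\phi\in(0,\pi)$, let
\[
y(\phi):=\begin{bmatrix}a+R\cos\phi\\R\sin\phi\end{bmatrix},\quad
b(\phi):=\begin{bmatrix}1\\-\cot\phi\end{bmatrix},\quad B:=bb'.
\]
Then $v'Bv=1$ and $b'y=a$. Consequently $\dot y=-By$ when $\dot\phi=a/(R\sin\phi)$. The passage from $\phi=\delta$ to $\phi=\pi-\delta$ takes less than $2R/a=s(\eps_0)$ time units. Precede it by using $B=\operatorname{diag}(0,\delta^{-2})$ for $\delta$ time units.

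As $\delta\to0$, the transition matrix of this initial stage tends to $vv'$, while $y(\delta)\to v$ and $y(\pi-\delta)\to\eps_0v$. All transition matrices are contractions, so the total transition matrix tends to $\eps_0vv'$. Fix a small $\delta$, approximate $B$ by a step function, and add $\delta I$. This gives positive definite matrices $B_1,\dots,B_r$ and times $t_i>0$ such that
\begin{gather*}
v'B_iv\le1+\delta,\qquad\sum_it_i\le s(\eps_0)+\delta,\\
\|e^{-t_rB_r}\cdots e^{-t_1B_1}\|<\eps .
\end{gather*}

We now turn these matrices into consensus protocols. Let $\mathcal H$ be the space of square-integrable functions on $\R^2$ with the standard Gaussian measure. For a contraction $Q$ of $\R^2$, the Mehler operator $\Gamma(Q)$ acts on the $j$th Hermite subspace of $\mathcal H$ as the $j$th symmetric tensor power of $Q$. It preserves constants and positivity~\cite[Ch.~4]{janson}. The tensor description shows that $\Gamma$ respects products and adjoints, that $\Gamma(Q)$ has norm $\|Q\|$ on functions of mean zero, and that it is compact if $\|Q\|<1$.

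Let $M_i:=\Gamma(e^{-\tau B_i})$. Its spectrum lies in $[0,1]$, and $\Gamma(e^{-t_iB_i})=M_i^{t_i/\tau}$. As $k\to\infty$, $e^{-k(1-\xi)}-\xi^k\to0$ uniformly in $\xi\in[0,1]$. Hence, for a sufficiently small $\tau>0$, the ordered product of the operators $\exp(-t_i(I-M_i)/\tau)$ has norm less than $\eps$ on functions of mean zero. The function $\varphi(y):=v'y$ has mean zero and norm one, and
\[
\langle\varphi,(I-M_i)\varphi\rangle/\tau=v'(I-e^{-\tau B_i})v/\tau\le1+\delta .
\]

Take nested partitions of $\R^2$ into $n=4^j$ cells of equal Gaussian measure that together generate the Borel sets. Let $E_n$ be the corresponding conditional expectations. By compactness, $E_nM_iE_n\to M_i$ in norm. On the range of $E_n$, which we identify with $\R^n$, the operator $E_nM_iE_n$ is a symmetric stochastic matrix. Put $L_i:=(I-E_nM_iE_n)/\tau$. For large $n$ the product of the $e^{-t_iL_i}$ has norm less than $\eps$ on $1_n^\perp$. In particular, the $L_i$ form an undirected family. The test vector $E_n\varphi$ gives $\mu\le1+2\delta$ for large $n$. Thus
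\[
\mu T_B(\eps)\le(1+2\delta)(s(\eps_0)+\delta).
\]
Let $\delta\to0$ and then $\eps_0\to\eps$.
\end{IEEEproof}

\subsection{The value of the initial state}

By Theorem~\ref{thm:speed}, $T_B/T_I$ agrees with $\mu/\lambda$ up to a factor $\theta(\eps)$ in either direction. Our main result determines how large these ratios can be. For an integer $m\ge16$, let
\[
\kappa(m):=\frac{\log m}{\log\log m}.
\]

\begin{Theorem}\label{thm:main}
There are absolute constants $c,C>0$ such that the following hold for all $m\ge16$ and $\eps\in(0,1)$.

(a) Every undirected family with $\min\{n,r\}\le m$ satisfies $\mu\le C\kappa(m)\lambda$, and hence
\[
T_B(\eps)\le\frac{\log(1/\eps)}{\lambda}\le C\,\theta(\eps)\,\kappa(m)\,T_I(\eps).
\]

(b) Some undirected family of single-link protocols with $\max\{n,r\}\le m$ satisfies $\mu\ge c\kappa(m)\lambda$, and hence
\[
T_B(\eps)\ge\frac{c\,\kappa(m)}{\theta(\eps)}\,T_I(\eps).
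\]
\end{Theorem}

\begin{Remark}
Part (a) relies on the signs of the weights. The proof of Theorem~\ref{thm:speed} applies to any positive semidefinite matrices on $1_n^\perp$ with a positive definite sum. Take the matrices $bb'$, with $b$ in a $\frac12$-net of the unit sphere of $1_n^\perp$ of size at most $5^{n-1}$. Then $\mu\ge1/4$, whereas $\lambda\le1/(n-1)$ because each matrix has trace one. So for symmetric dissipative systems the gain can be of order $\log r$ and of order $n$, in agreement with~\cite{nrt}.\qed
\end{Remark}

We prove (b) here and (a) in the next three subsections. The network is a lattice variant of the spherical proximity graphs of~\cite{klt}.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}(b)]
Let $k\ge2$ and $d:=k^2$. The agents are the $n=k^d$ points of $\{1,\dots,k\}^d$. There is a single-link protocol for each pair with $0<\|p-q\|\le2k$. Thus $n,r\le n^2=d^d$.

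Let $x^1,\dots,x^d\in\R^n$ be the coordinate functions. Each has $V(x^j)=n(k^2-1)/12$. Also, $\sum_j(x^j)'Lx^j\le4k^2$ for every $L$ in the convex hull. Hence
\[
\lambda\le\frac{48}{n(k^2-1)} .
\]

Now suppose that $|x_p-x_q|\le1$ on every link. For arbitrary agents $p,q$, cut the segment between them into $\lceil\|p-q\|/k\rceil$ pieces of length at most $k$. Rounding a division point to the lattice moves it by at most $\sqrt d/2=k/2$. Consecutive rounded points are therefore equal or linked, and $|x_p-x_q|\le\|p-q\|/k+1$. It follows that the $(1/k)$-Lipschitz function
\[
f(y):=\min_q\big(x_q+\|y-q\|/k\big)
\]
satisfies $x_p-1\le f(p)\le x_p$.

Let $Y$ be uniform on $[\frac12,k+\frac12]^d$, and let $p$ be the nearest agent, which is uniformly distributed. The Poincar\'e inequality for a cube of side $k$ gives
\[
\Var f(Y)\le(k/\pi)^2\,\E\|\nabla f(Y)\|^2\le1/\pi^2 .
\]
Each of $x_p-f(p)$ and $f(p)-f(Y)$ has standard deviation at most $1/2$. Therefore $V(x)/n\le(1+1/\pi)^2<2$. This shows that $\mu\ge1/(2n)$, and so $\mu/\lambda\ge(k^2-1)/96$.

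For $m\ge256$, take the largest $k$ with $d^d\le m$. Then $(k+1)^2\ge\kappa(m)$, so $\mu/\lambda\ge\kappa(m)/288$. For $m<256$, two agents and one link suffice.
\end{IEEEproof}

\subsection{From vectors to scalars}

Let $Z$ be a random vector in $\R^d$ with finitely many values, and let $g$ be an independent standard Gaussian vector. For $\gamma\ge0$, consider the observation $Y:=\sqrt\gamma Z+g$. Let $\mathcal I(\gamma)$ be the mutual information between $Z$ and $Y$, and let
\[
\mmse(\gamma):=\E\|Z-\E[Z\mid Y]\|^2 .
\]
We use the identity of Guo, Shamai and Verd\'u~\cite{gsv}:
\begin{equation}\label{eq:immse}
\mathcal I(\gamma)=\frac12\int_0^\gamma\mmse(t)\,dt .
\end{equation}
Say that $Z$ is \emph{$a$-spread} if, for an independent copy $\tilde Z$,
\begin{equation}\label{eq:spread}
\Prob\big(\|Z\|\le2,\ \|\tilde Z\|\le2,\ \|Z-\tilde Z\|\ge\tfrac12\big)\ge a .
\end{equation}

\begin{Lemma}\label{lem:round}
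There are absolute constants $h_0,c>0$ with the following property. If $Z$ is $\frac18$-spread, $h\ge h_0$, and $\mathcal I(h^{6/5})\le h$, then some $1$-Lipschitz function $f:\R^d\to\R$ satisfies
\[
\Var f(Z)\ge c\,\frac{\log h}{h}.
\]
\end{Lemma}

The proof replaces a random projection by a soft maximum of its values at nearby points. Concentration of such local maxima underlies the rounding of Arora, Rao and Vazirani~\cite{arv}; see in particular~\cite{rothvoss}. Choosing a noise level by an entropy bound is familiar from stochastic localization~\cite{eldan,eam}. A factor $\log\log n$ is gained by comparing many scales in~\cite{leenaor}, for a different problem.

\begin{IEEEproof}
\emph{Step 1: the noise level.} Let $K:=10h/\log h$. By~\eqref{eq:immse},
\[
\int_h^{h^{6/5}}\gamma\mmse(\gamma)\,\frac{d\gamma}{\gamma}\le2h .
\]
Hence some $\gamma\in[h,h^{6/5}]$ satisfies $\gamma\mmse(\gamma)\le K$. Fix this $\gamma$, and put $\beta:=\sqrt\gamma$. Then
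\begin{equation}\label{eq:scale}
\mmse(\gamma)\le\frac{10}{\log h},\qquad\beta\le h^{3/5}\le K .
\end{equation}

\emph{Step 2: a smoothed projection.} Let $Z$ take the values $z_p$ with probabilities $\pi_p>0$. Define
\[
\psi_p(g):=\frac1\beta\log\sum_q\pi_q\exp\Big(\beta g'z_q-\frac\gamma2\|z_q-z_p\|^2\Big).
\]
After normalization, the terms of this sum are the posterior probabilities of $Z$ given $Y=\beta z_p+g$. Write the posterior mean as $z_p+\eta_p(g)$. Then
\begin{equation}\label{eq:grad}
\nabla\psi_p=z_p+\eta_p,\qquad\sum_p\pi_p\E\|\eta_p(g)\|^2=\mmse(\gamma).
\end{equation}
Let $\tilde g$ be an independent copy of $g$, and set
\[
y_p:=\psi_p(g)-\psi_p(\tilde g),\qquad\rho_p:=y_p-(g-\tilde g)'z_p .
\]
Apply the Gaussian Poincar\'e inequality $\Var F(g)\le\E\|\nabla F(g)\|^2$ to $F(g)=\psi_p(g)-g'z_p$. By~\eqref{eq:grad},
\begin{equation}\label{eq:close}
\sum_p\pi_p\E\rho_p^2\le2\mmse(\gamma).
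\end{equation}

Next we compare two points. The number $e^{\beta(\psi_q-\psi_p)}$ is the expectation of
\[
\exp\Big(\gamma(Z-z_p)'(z_q-z_p)-\frac\gamma2\|z_q-z_p\|^2\Big)
\]
under the posterior given $Y=\beta z_p+g$. With $d_{pq}:=\|z_p-z_q\|$, Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\psi_p(g)-\psi_q(g)\le\beta\|\eta_p(g)\|\,d_{pq}+\frac\beta2d_{pq}^2 .
\end{equation}

\emph{Step 3: discarding a few points.} Given $g$ and $\tilde g$, call $p$ \emph{good} if
\begin{gather*}
\beta\|\eta_p(g)\|\le40\sqrt K,\qquad\beta\|\eta_p(\tilde g)\|\le40\sqrt K,\\
|\rho_p|\le1/8,\qquad|(g-\tilde g)'z_p|\le40 .
\end{gather*}
If $p$ and $q$ are good, then~\eqref{eq:jensen}, used in both orders, yields
\[
|y_p-y_q|\le\min\big\{80\sqrt K\,d_{pq}+\beta d_{pq}^2,\ 82\big\}.
\]
Use the first bound when $d_{pq}\le\beta^{-1/2}$ and the second otherwise. Since $\beta\le K$, we obtain
\begin{equation}\label{eq:lip}
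|y_p-y_q|\le82\sqrt K\,d_{pq}.
\end{equation}

Now draw $p$ and $q$ from $\pi$, independently of each other and of $g,\tilde g$. By Markov's inequality, \eqref{eq:grad} and~\eqref{eq:close}, the probability that $\|z_p\|\le2$ and $p$ is not good is at most
\[
\frac2{1600}+128\mmse(\gamma)+\frac8{1600}.
\]
For a fixed pair with $d_{pq}\ge1/2$, the Gaussian variable $(g-\tilde g)'(z_p-z_q)$ has variance at least $1/2$. Its modulus is thus at least $1/2$ with probability at least $2/5$. If this happens and both points are good, then $|y_p-y_q|\ge1/4$. So the event
\[
\{p\text{ and }q\text{ are good, and }|y_p-y_q|\ge1/4\}
\]
has probability at least
\[
\frac18\cdot\frac25-\frac1{80}-256\mmse(\gamma).
\]
By~\eqref{eq:scale}, this is at least $1/40$ when $h_0$ is large.

Fix $g,\tilde g$ for which the conditional probability of this event is at least $1/40$, and define
\[
f(z):=\min_{p\text{ good}}\Big(\frac{y_p}{82\sqrt K}+\|z-z_p\|\Big).
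\]
This function is $1$-Lipschitz. By~\eqref{eq:lip}, it equals $y_p/(82\sqrt K)$ at each good point $z_p$. Therefore
\[
\Var f(Z)=\frac12\E\big(f(Z)-f(\tilde Z)\big)^2\ge\frac1{1280\cdot82^2K}.
\]
\end{IEEEproof}

Measures that are not spread are easy to handle.

\begin{Lemma}\label{lem:spread}
Suppose that $\E Z=0$ and $\E\|Z\|^2=1$. Then $\Var\|Z\|\ge10^{-3}$, or $Z$ is $\frac14$-spread.
\end{Lemma}
\begin{IEEEproof}
Suppose that $\delta:=\Var\|Z\|<10^{-3}$. Let $U:=Z/\|Z\|$, with a fixed unit vector used when $Z=0$. Then
\[
\E\|U-Z\|^2=2-2\sqrt{1-\delta}\le2\delta .
\]
Hence $\|\E U\|^2\le2\delta$, and $\E\|U-\tilde U\|^2\ge2-4\delta$ for an independent copy $\tilde U$. Since $\|U-\tilde U\|\le2$, it follows that $\Prob(\|U-\tilde U\|\ge1)\ge(1-4\delta)/3$. Also, $\Prob(\|U-Z\|>1/4)\le32\delta$. The probability in~\eqref{eq:spread} is therefore at least $(1-4\delta)/3-64\delta\ge1/4$.
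\end{IEEEproof}

\begin{Proposition}\label{prop:line}
If a random vector $Z$ takes at most $m$ values, where $m\ge16$, then some real $1$-Lipschitz function $f$ satisfies
\[
\Var f(Z)\ge\frac{c}{\kappa(m)}\Var Z .
\]
\end{Proposition}
\begin{IEEEproof}
We may assume that $\E Z=0$ and $\Var Z=1$. If $\log m<h_0$, project on a leading eigenvector of the covariance matrix. This retains variance at least $1/m$, which suffices. Otherwise, note that $\mathcal I(\gamma)\le\log m$ for all $\gamma$. By Lemma~\ref{lem:spread}, either $f(z)=\|z\|$ works, or Lemma~\ref{lem:round} applies with $h=\log m$.
\end{IEEEproof}

\subsection{The case of at most $m$ agents}

Let $X$ range over the positive semidefinite matrices with $\tr X=1$ and $X1_n=0$. Then $\lambda_2(L)=\min_X\tr(LX)$, and the minimax theorem gives
\[
\lambda=\min_X\max_i\tr(L_iX).
\]
This is the duality of~\cite{sbxd}. Take a minimizer $X$, and let $z_1,\dots,z_n$ be vectors with Gram matrix $nX$. Let $Z:=z_p$, with $p$ a uniformly chosen agent. Then $\E Z=0$ and $\E\|Z\|^2=1$.

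A common scaling of the protocols does not affect $\mu/\lambda$, so from now on we assume that $n\lambda=1$. For a link $e=\{p,q\}$, let $d_e:=\|z_p-z_q\|$ and $\nu_i(e):=w_e^id_e^2$. Then
\begin{equation}\label{eq:nu}
\sum_e\nu_i(e)=n\tr(L_iX)\le1,\quad i=1,\dots,r.
\end{equation}
By the definition of $\mu$, every non-constant $x\in\R^n$ satisfies
\begin{equation}\label{eq:test}
\frac\mu\lambda\le\frac{\max_ix'L_ix}{V(x)/n}.
\end{equation}
In particular, let $x_p=f(z_p)$ with $f$ $1$-Lipschitz. Then $x'L_ix\le1$ by~\eqref{eq:nu}, so
\begin{equation}\label{eq:testlip}
\mu/\lambda\le1/\Var f(Z).
\end{equation}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}(a) when $n\le m$]
Combine~\eqref{eq:testlip} with Proposition~\ref{prop:line}.
\end{IEEEproof}

Together with Theorem~\ref{thm:main}(b), this argument shows that the order $\kappa(m)$ in Proposition~\ref{prop:line} is optimal.

\begin{Remark}
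Let $G$ be a connected graph on $n\ge16$ vertices. Let $\gamma^*$ be the largest spectral gap of a symmetric stochastic matrix whose off-diagonal entries are supported on $G$. Let $\Psi$ be the minimum of $|\partial S|/|S|$ over $0<|S|\le n/2$, where $\partial S$ is the outer vertex boundary. Olesker-Taylor and Zanetti~\cite{otz} proved that $\gamma^*\ge c\Psi^2/\log n$.

Their proof starts from the formula~\cite{roch}
\[
\gamma^*=\min\frac{\sum_pa_p}{\sum_p\|z_p\|^2},
\]
where $\sum_pz_p=0$, $a_p\ge0$, and $a_p+a_q\ge\|z_p-z_q\|^2$ on the edges. They show that the same minimum over scalar $z_p$ is at least $c\Psi^2$. Applying Proposition~\ref{prop:line} and recentering turns vectors into scalars without violating a constraint. Hence
\[
\gamma^*\ge c\,\Psi^2\,\frac{\log\log n}{\log n}.
\]
This improves the dependence on $n$. For graphs of small degree, the bounds of~\cite{klt,jpv} are stronger.\qed
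\end{Remark}

\subsection{The case of at most $m$ protocols}

Now $n$ is arbitrary, so the entropy of $Z$ is not bounded in terms of $m$. We use the fact that each protocol can concentrate its weight near only a few points. If most agents are close to these points, then Lemma~\ref{lem:round} still applies. Otherwise, a rapidly oscillating random function supported away from them is a good test vector.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}(a) when $r\le m$]
The uniform mixture shows that $\mu\le r\lambda$. We may therefore assume that $m$ exceeds any given absolute constant. By Lemma~\ref{lem:spread} and~\eqref{eq:testlip}, we may also assume that $Z$ is $\frac14$-spread. Put
\[
\ell:=\log m,\qquad D:=\ell^{-1/8},\qquad\omega:=\ell^{1/4}.
\]
Distances between agents will refer to the points $z_p$.

Call an agent $p$ \emph{heavy for $i$} if the links with both ends within distance $4D$ of $z_p$ have total $\nu_i$-weight greater than $1/\ell$. For each $i$, choose a maximal set of such agents with mutual distances greater than $8D$. By~\eqref{eq:nu}, it has at most $\ell$ members. Let $\mathcal C$ be the set of points chosen for all the protocols. Then $|\mathcal C|\le m\ell$, and every heavy agent is within $8D$ of $\mathcal C$. Call $p$ \emph{far} if $\dist(z_p,\mathcal C)\ge9D$, the distance to the empty set being infinite.

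\emph{Case 1: fewer than $n/16$ agents are far.}
Let $Z_0$ be $Z$ conditioned on the agent not being far. It is $\frac18$-spread, since deleting the far agents removes at most $1/8$ from the probability in~\eqref{eq:spread}.

Let $\zeta$ be a point of $\mathcal C$ nearest to $Z_0$. Its entropy is at most $\log(m\ell)$. Given $\zeta$, the mean square error in estimating $Z_0$ is at most $(9D)^2$ at every noise level. The chain rule for mutual information and~\eqref{eq:immse} thus give, for $Z_0$,
\[
\mathcal I(\gamma)\le\log(m\ell)+81D^2\gamma/2 .
\]
With $h:=2\ell$, this yields
\[
\mathcal I(h^{6/5})\le\ell+\log\ell+C\ell^{19/20}\le h .
\]
Lemma~\ref{lem:round} provides a $1$-Lipschitz $f$ with
\[
\Var f(Z)\ge\tfrac{15}{16}\Var f(Z_0)\ge c/\kappa(m),
\]
and~\eqref{eq:testlip} completes this case.

\emph{Case 2: at least $n/16$ agents are far.}
Let $W\in\R^n$ be a centered Gaussian vector with
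\[
\E W_pW_q=k(z_p-z_q),\qquad k(v):=e^{-\omega^2\|v\|^2/2}.
\]
Let $\bar W_p$ be $W_p$ truncated to $[-1,1]$, and let $\chi_p$ be $\dist(z_p,\mathcal C)/D-8$ truncated to $[0,1]$. We use the test vector $x_p:=\chi_p\bar W_p$. Note that $\chi_p=1$ for far agents and $\chi_p=0$ for heavy agents.

We first bound the numerator in~\eqref{eq:test}. Fix $i$. Call a link $e=\{p,q\}$ \emph{active} if $\nu_i(e)>0$, $d_e\le D$, and $\chi$ is positive at one of its ends at least. On an active link,
\[
(x_p-x_q)^2\le2d_e^2/D^2+2(W_p-W_q)^2 .
\]
On a link with $d_e>D$, we have $(x_p-x_q)^2\le4d_e^2/D^2$. Almost surely, the remaining links contribute nothing to $x'L_ix$. By~\eqref{eq:nu},
\begin{equation}\label{eq:energy}
x'L_ix\le4/D^2+2\|\xi\|^2,
\end{equation}
where $\xi$ is the Gaussian vector, indexed by the active links, with entries $\xi_e:=\sqrt{w_e^i}\,(W_p-W_q)$.

Let $\Sigma$ be the covariance matrix of $\xi$. The Hessian of $k$ is $\omega^2(\omega^2vv'-I)k(v)$. Its norm is at most $\omega^2\max\{1,t\}e^{-t/2}$, where $t=\omega^2\|v\|^2$. This is always at most $\omega^2$. For $\|v\|\ge2D$ we have $t\ge4\ell^{1/4}$, so for large $m$ the norm is at most $\omega^2/\ell$. The covariance of two increments of $W$ is a mixed second difference of $k$. Integrating the Hessian along the segments of two active links $e$ and $\tilde e$ gives
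\[
|\Sigma_{e\tilde e}|\le\omega^2\sqrt{\nu_i(e)\nu_i(\tilde e)},
\]
with an additional factor $1/\ell$ if the segments are at least $2D$ apart. In particular, $\tr\Sigma\le\omega^2$.

Every active link $e$ has an end $p$ that is not heavy. The links with both ends within $4D$ of $z_p$ have total $\nu_i$-weight at most $1/\ell$. The segment of any other active link is at least $3D$ from $z_p$, and hence at least $2D$ from the segment of $e$. Therefore
\[
\sum_{\tilde e}|\Sigma_{e\tilde e}|\sqrt{\nu_i(\tilde e)}\le\frac{2\omega^2}{\ell}\sqrt{\nu_i(e)} .
\]
By the Schur test, $\|\Sigma\|\le2\omega^2/\ell$. For $a:=\ell/(8\omega^2)$ we have $\|2a\Sigma\|\le1/2$, and so
\[
\E e^{a\|\xi\|^2}=\det(I-2a\Sigma)^{-1/2}\le e^{2a\tr\Sigma}\le e^{\ell/4}.
\]
It follows that $\Prob(\|\xi\|^2>18\omega^2)\le e^{-2\ell}=m^{-2}$. A union bound over the protocols and~\eqref{eq:energy} show that
\begin{equation}\label{eq:num}
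\max_ix'L_ix\le40\sqrt\ell
\end{equation}
with probability at least $1-1/m$.

We now bound the denominator in~\eqref{eq:test}. Fix a far agent $p$. Every pair counted in~\eqref{eq:spread} has a member at distance at least $1/4$ from $z_p$. Hence at least $n/8$ agents $q$ satisfy $\|z_q-z_p\|\ge1/4$. For such $q$ and large $m$, the correlation of $W_p$ and $W_q$ lies in $[0,1/2]$. The event $\{W_p\ge1,\ W_q\le0\}$ then has probability at least an absolute constant $c_1>0$, and on this event $x_p-x_q\ge1$. Thus
\[
\frac{\E V(x)}n=\frac1{2n^2}\sum_{p,q}\E(x_p-x_q)^2\ge\frac{c_1}{256}.
\]
Since $V(x)/n\le1$, some outcome satisfies both~\eqref{eq:num} and
\[
V(x)/n\ge c_1/256-1/m\ge c_1/512 .
\]
Now~\eqref{eq:test} gives $\mu/\lambda\le C\sqrt\ell\le C\kappa(m)$.
\end{IEEEproof}

\section{Discussion}

The optimal control of~\cite{rmb} has two advantages over a fixed network: it varies in time, and it is adapted to the initial state. For undirected protocols, a fixed accuracy and the worst initial state, we have measured them separately. Time variation alone shortens the convergence time by at most the factor $\theta(\eps)$, and this constant is optimal. Knowledge of the state can give a further factor of order $\log m/\log\log m$, where $m=\min\{n,r\}$, and no more.

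In particular, one semidefinite program determines the worst-case benchmark $T_I(\eps)$ to within a factor $C\theta(\eps)\kappa(m)$. It also supplies constant weights that come this close to the benchmark and need no measurement of the state.

Several problems remain open. We have not optimized the absolute constants in Theorem~\ref{thm:main}, and its improvement over a logarithmic bound is asymptotic. Example~\ref{ex:complete} shows that the upper bound must depend on $\eps$, but we have not determined the joint order of $T_B/T_I$ in $m$ and $\eps$. Finally, all the results use symmetry. For directed protocols the identity behind~\eqref{eq:cost} fails, and we do not know how valuable the initial state can be.

\end{document}
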